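\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}[theorem]{Assumption}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Convergence of a gradient method for mean-field type control]{A short convergence proof for a gradient method in mean-field type optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note, a short and self-contained proof is given for Pfeiffer's convergence theorem on the gradient method for mean-field type optimal control. The state equation has Lipschitz coefficients and a compact control set. The cost is a continuous, possibly non-convex function of the final distribution, with a Lipschitz derivative. The convexity of the closure of the reachable set is deduced from Bessel's inequality. The well-posedness of the method, the convergence to zero of the optimality criterion, and the stationarity of all limit points then follow from one application of the mean value theorem. Only one of the two estimates originally required of the derivative is used.
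\end{abstract}

\maketitle

\section{Introduction}

\subsection{Contributions of the article}

\paragraph{Context}

We consider the minimization of a function $\chi$ of the final distribution of a controlled diffusion. Pfeiffer \cite{Pfe17} proposed to solve this problem by a gradient method on the closure $\cC$ of the set of reachable distributions. Each iteration minimizes the linearized cost, which amounts to a standard stochastic control problem, and then performs a line search. The main result of his article \cite[Theorem 3.2]{Pfe17} states that the iterates have a stationary limit point, that their costs converge to the cost of this point, and that an optimality criterion $\varepsilon_\ell$ tends to zero.

The original proof combines a descent estimate with three auxiliary results \cite[Lemmas 2.1--2.3]{Pfe17}. They provide the convexity of $\cC$, its compactness, and the continuity of $m \mapsto \int \phi \dd m$ for a class of unbounded functions $\phi$. Their proofs can be found in \cite[Lemmas 8, 25, and 26]{Pfe18}. The convexity is the most substantial of the three, since the controller has no source of randomness other than the initial condition and the Brownian motion.

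The method is an instance of the Frank--Wolfe algorithm \cite{FW56}, whose behavior for non-convex costs is well understood. See \cite[Section 2.2]{Ber99} for the stationarity of limit points in finite dimension, \cite{LJ16} and \cite[Theorem B.5]{NKS26} for short proofs of rates, and \cite{Lav26} for regularized problems on probability measures. These works start from a feasible set which is known to be convex. To our knowledge, the shortest complete proof of Pfeiffer's theorem available so far consists of one of these descent arguments together with the three auxiliary results.

\paragraph{Description of the proof}

We shorten this route in two places.

The first one is the convexity of $\cC$. In \cite[Lemma 8]{Pfe18}, an early Brownian increment selects one of several controls. To make the selection independent of what follows, the controls are represented as functionals of the noise and delayed. The state equation is then restarted, the law of the shifted solution is identified, and the errors on the initial condition and on the horizon are estimated separately. We keep Pfeiffer's idea of selecting with an early increment, but we observe that the selection need not be independent of the controls. The signs of disjoint increments are orthonormal, so by Bessel's inequality they are asymptotically uncorrelated with any fixed square-integrable variable. The controls can thus be used as they are, without representation, delay, or restart. Imitating a coin by a weakly convergent sequence is a classical device, which appears in R\'enyi's mixing sequences \cite{Ren58} and is related to the density theorems for adapted processes in \cite{BL18}. None of these results is needed here.

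The second one is the passage to the limit. By the mean value theorem, the directional derivative of $\chi$ is a uniform limit of difference quotients, hence it is continuous. This removes the lemma on unbounded integrands altogether. The same estimate gives the descent inequality with a free stepsize. That inequality is standard, see \cite[equation (8)]{LJ16} and the proof of \cite[Theorem B.5]{NKS26}. As in the latter reference, we do not optimize the stepsize, which avoids the case distinction of \cite{Pfe17}.

Beyond basic analysis and It\^o calculus, we only quote Prokhorov's theorem, the existence theorem and moment bound for Lipschitz SDEs, and two textbook properties of the Wasserstein distance.

\paragraph{Structure of the article}

The setting, which is that of \cite{Pfe17}, is given in the next subsection. Section \ref{section2} shows that $\cC$ is compact and convex. Section \ref{section3} contains the method and its convergence (Theorem \ref{theoConvergence}).

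\subsection{Formulation of the problem and assumptions}

\paragraph{General notations}

Vectors and matrices carry the Euclidean norm. We write $\mathcal{P}_p(\R^n)$ for the probability measures on $\R^n$ with a finite moment of order $p$. The Wasserstein distance on $\mathcal{P}_1(\R^n)$ is used in its dual form \cite[Remark 6.5]{Vil09}:
\begin{equation} \label{eqDual}
d_1(m,m')= \sup \Big\{ \int_{\R^n} \phi \dd (m'-m) \,\Big|\, \phi \text{ is 1-Lipschitz} \Big\}.
\end{equation}
Thus $d_1(m,m')$ is a norm of $m'-m$. In particular, $(1-\theta)m+\theta m'$ depends continuously on $(\theta,m,m')$ and lies at distance $\theta d_1(m,m')$ from $m$. We also use the following criterion \cite[Definition 6.8 and Theorem 6.9]{Vil09}: if $m_k \to m$ weakly, all these measures being in $\mathcal{P}_1(\R^n)$, then
\begin{equation} \label{eqCriterion}
\lim_{r \to \infty} \, \sup_k \int_{|x| \geq r} |x| \dd m_k(x) = 0
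\quad \Longrightarrow \quad d_1(m_k,m) \to 0.
\end{equation}

\paragraph{Controlled SDEs}

Let $T>0$ and $p \geq 2$. Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ and let $Y_0$ be an $\R^n$-valued random variable, independent of $W$, with $\E|Y_0|^p< \infty$. The $\sigma$-algebra $\mathcal{F}_t$ is generated by $Y_0$ and $(W_s)_{s \leq t}$. The set $\mathcal{U}$ of controls consists of the measurable adapted processes with values in a non-empty compact subset $U$ of a Euclidean space. The state $X^u$ driven by $u \in \mathcal{U}$ solves
\begin{equation*}
\mathrm{d} X_t^u= b(X_t^u,u_t) \dd t + \sigma(X_t^u,u_t) \dd W_t, \qquad X_0^u= Y_0,
\end{equation*}
where $b:\R^n \times U \to \R^n$ and $\sigma: \R^n \times U \to \R^{n \times d}$ satisfy the following condition.

\begin{hyp} \label{hypCoeff}
For some $L>0$ and all $(x,u)$, $(y,v)$ in $\R^n \times U$,
\begin{equation*}
|b(x,u)-b(y,v)| + |\sigma(x,u)-\sigma(y,v)| \leq L \big( |x-y| + |u-v| \big).
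\end{equation*}
\end{hyp}

Since $U$ is compact, $b$ and $\sigma$ grow at most linearly in $x$, uniformly in $u$. It is then classical \cite[Section 2.5]{Kry80} that $X^u$ exists, is unique, and satisfies, for a constant $R$ independent of $u$,
\begin{equation} \label{eqMoment}
\E \Big[ \sup_{t \in [0,T]} |X_t^u|^p \Big] \leq R.
\end{equation}
We call $m^u$ the distribution of $X_T^u$. The reachable set and its closure for $d_1$ are
\begin{equation*}
\mathcal{R}= \{ m^u \,|\, u \in \mathcal{U} \} \quad \text{and} \quad \cC= \mathrm{cl}(\mathcal{R}).
\end{equation*}

\paragraph{Formulation of the problem}

Given $\chi:\mathcal{P}_p(\R^n) \to \R$, the problem reads
\begin{equation*} \tag{$P$}
\inf_{u \in \mathcal{U}} \ \chi(m^u).
\end{equation*}
Like Assumption \ref{hypCoeff}, the next two assumptions are in force in the whole note.

\begin{hyp} \label{hypContinuity}
The cost $\chi$ is $d_1$-continuous.
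\end{hyp}

\begin{hyp} \label{hypDiff}
With each $m \in \mathcal{P}_p(\R^n)$ is associated a continuous function $D\chi(m,\cdot):\R^n \to \R$, which is $o(|x|^p)$ at infinity, such that for all $m' \in \mathcal{P}_p(\R^n)$,
\begin{equation*}
\chi \big( m + \theta (m'-m) \big)= \chi(m) + \theta D\chi(m)(m'-m) + o(\theta) \quad \text{as } \theta \downarrow 0.
\end{equation*}
Here and below, $D\chi(m)\mu$ stands for $\int_{\R^n} D\chi(m,x) \dd \mu(x)$.
\end{hyp}

\section{Analysis of the reachable set} \label{section2}

\subsection{Technical results}

The two lemmas of this subsection are standard. We prove them for completeness.

\begin{lemma} \label{lemmaCompact}
The set $\cC$ is compact for $d_1$ and contained in $\mathcal{P}_p(\R^n)$.
\end{lemma}

\begin{proof}
By \eqref{eqMoment}, it suffices to show that the set $B$ of probability measures with $\int |x|^p \dd m \leq R$ is compact. Its elements satisfy $\int_{|x| \geq r} |x| \dd m \leq R r^{1-p}$. By Prokhorov's theorem, any sequence in $B$ therefore has a weakly convergent subsequence. The limit lies in $B$ by Fatou's lemma, and the convergence holds for $d_1$ by \eqref{eqCriterion}.
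\end{proof}

\begin{lemma} \label{lemmaStability}
There is a constant $c$ with the following property. If $\tau \in [0,T]$, if $A \in \mathcal{F}_\tau$, and if $u,v \in \mathcal{U}$ coincide on $[\tau,T] \times A$, then
\begin{equation*}
\E \big[ \mathbf{1}_A |X_T^u-X_T^v|^2 \big] \leq c \tau.
\end{equation*}
\end{lemma}

\begin{proof}
Let $S$ be the stopping time equal to $T$ on $A$ and to $\tau$ elsewhere. The function $f(t)= \E |X^u_{t \wedge S} - X^v_{t \wedge S}|^2$ is bounded, by \eqref{eqMoment}. With $c_0= 4(T+1)L^2$, the Cauchy--Schwarz inequality and It\^o's isometry give
\begin{align*}
f(t) \leq \ & c_0 \, \E \int_0^{t \wedge S} \big( |X_s^u-X_s^v|^2 + |u_s-v_s|^2 \big) \dd s \\
\leq \ & c_0 \int_0^t f(s) \dd s + c_0 \, \mathrm{diam}(U)^2 \tau.
\end{align*}
By Gronwall's lemma, $f(T) \leq c_0 e^{c_0 T} \mathrm{diam}(U)^2 \tau$. The claim follows, as $S=T$ on $A$.
\end{proof}

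\subsection{Convexity}

\begin{lemma} \label{lemmaConvex}
The set $\cC$ is convex.
\end{lemma}

\begin{proof}
It is enough to prove that $\frac{1}{2}(m^u+m^v) \in \cC$ for all $u,v \in \mathcal{U}$. Indeed, by continuity, the closed set $\cC$ is then stable under midpoints, hence under dyadic convex combinations, hence under all of them.

Let $t_k= 2^{-k}T$ and let $r_k \in \{ -1,1 \}$ be the sign of the first coordinate of $W_{t_k}-W_{t_{k+1}}$. These signs are independent and centered, so they are orthonormal in $L^2$. Since $r_k$ is $\mathcal{F}_{t_k}$-measurable, we obtain a control $w^k \in \mathcal{U}$ by setting
\begin{equation*}
w_t^k= \begin{cases}
v_t & \text{if $t \geq t_k$ and $r_k=-1$}, \\
u_t & \text{otherwise}.
\end{cases}
\end{equation*}
Let $\phi$ be 1-Lipschitz. The variables $Z= \phi(X_T^u)$ and $Z'= \phi(X_T^v)$ belong to $L^2$. We apply Lemma \ref{lemmaStability} with $\tau= t_k$, to $(w^k,u)$ on $\{ r_k= 1\}$ and to $(w^k,v)$ on $\{ r_k= -1 \}$:
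\begin{align*}
\int_{\R^n} \phi \dd m^{w^k}
= \ & \E \Big[ \frac{1+r_k}{2} Z + \frac{1-r_k}{2} Z' \Big] + O(\sqrt{t_k}) \\
= \ & \int_{\R^n} \phi \dd \Big( \frac{m^u+m^v}{2} \Big) + \frac{1}{2} \E \big[ r_k (Z-Z') \big] + O(\sqrt{t_k}).
\end{align*}
By Bessel's inequality, $\E[r_k(Z-Z')] \to 0$. By Lemma \ref{lemmaCompact}, the sequence $(m^{w^k})_k$ has a limit point $m \in \cC$. Every 1-Lipschitz function thus has the same integral for $m$ and for $\frac{1}{2}(m^u+m^v)$, and the two measures are equal by \eqref{eqDual}.
\end{proof}

\section{Numerical method} \label{section3}

\subsection{Description of the method}

The continuous-time algorithm of \cite[Section 3.1]{Pfe17} starts from any $m^0 \in \cC$ and repeats the following operations for $\ell= 0,1,\dots$
\begin{enumerate}
\item \emph{Direction.} Take a minimizer $\tilde{m}^{\ell+1}$ of $m \mapsto D\chi(m^\ell)m$ on $\cC$.
\item \emph{Criterion.} Record $\varepsilon_\ell= D\chi(m^\ell)(m^\ell - \tilde{m}^{\ell+1})$, which is non-negative.
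\item \emph{Line search.} Take for $m^{\ell+1}$ a minimizer of $\chi$ on the segment $[m^\ell,\tilde{m}^{\ell+1}]$.
\end{enumerate}

\subsection{Convergence}

Two estimates on $D\chi$ are required in \cite[Assumption 3.1]{Pfe17}. We drop the first one, a semi-concavity inequality, and keep only the second.

\begin{hyp} \label{hypLip}
For some $K \geq 0$ and all $m_1,m_2,m_3,m_4 \in \cC$,
\begin{equation*}
\big( D\chi(m_2)-D\chi(m_1) \big)(m_4-m_3) \leq K d_1(m_1,m_2).
\end{equation*}
\end{hyp}

Exchanging $m_3$ and $m_4$ shows that the absolute value of the left-hand side obeys the same bound. We write $\Delta$ for the diameter of $\cC$, which is finite by Lemma \ref{lemmaCompact}.

\begin{theorem} \label{theoConvergence}
Let Assumptions \ref{hypCoeff}--\ref{hypDiff} and \ref{hypLip} hold. Then the minimizers required by the method exist and the iterates stay in $\cC$. For any choice of these minimizers, $\varepsilon_\ell \to 0$ and $(m^\ell)_{\ell \in \mathbb{N}}$ has at least one limit point for $d_1$. Every limit point $\bar{m}$ satisfies $\chi(m^\ell) \to \chi(\bar{m})$ and
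\begin{equation} \label{eqStationary}
D\chi(\bar{m}) \bar{m}= \inf_{m \in \cC} D\chi(\bar{m}) m.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1:} difference quotients. Let $m,m' \in \cC$ and $\theta \in (0,1]$. For $s \in [0,1]$, the measure $m_s= m+s(m'-m)$ lies in $\cC$, by Lemma \ref{lemmaConvex}. Set
\begin{equation*}
g(m,m')= D\chi(m)(m'-m) \quad \text{and} \quad g_\theta(m,m')= \frac{\chi(m_\theta)-\chi(m)}{\theta}.
\end{equation*}
The continuous function $s \mapsto \chi(m_s)$ has the derivative $D\chi(m_s)(m'-m)$ on $(0,1)$: apply Assumption \ref{hypDiff} at $m_s$, in the directions $m'-m_s= (1-s)(m'-m)$ and $m-m_s= -s(m'-m)$. By the mean value theorem, $g_\theta(m,m')= D\chi(m_s)(m'-m)$ for some $s \in (0,\theta)$. Since $d_1(m,m_s) \leq \Delta \theta$, Assumption \ref{hypLip} yields
\begin{equation} \label{eqKey}
|g_\theta - g| \leq K \Delta \theta \quad \text{on } \cC \times \cC.
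\end{equation}
Each $g_\theta$ is continuous, hence so is their uniform limit $g$. Both minimizations of the method therefore concern a continuous function on a compact subset of $\cC$, and they have solutions.

\emph{Step 2:} conclusion. By Lemma \ref{lemmaCompact}, limit points exist. Let $\bar{m}$ be any of them. The sequence $\chi(m^\ell)$ is non-increasing, so it converges to $\chi(\bar{m})$. For all $\theta \in (0,1]$, estimate \eqref{eqKey} and the line search give
\begin{equation} \label{eqGap}
0 \leq \varepsilon_\ell
\leq -g_\theta(m^\ell,\tilde{m}^{\ell+1}) + K \Delta \theta
\leq \frac{\chi(m^\ell)-\chi(m^{\ell+1})}{\theta} + K \Delta \theta.
\end{equation}
Letting $\ell \to \infty$ and then $\theta \to 0$, we obtain $\varepsilon_\ell \to 0$. Finally, $g(m^\ell,m) \geq -\varepsilon_\ell$ for all $m \in \cC$, by the choice of $\tilde{m}^{\ell+1}$. Since $g$ is continuous, $g(\bar{m},m) \geq 0$ for all $m \in \cC$, which is \eqref{eqStationary}.
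\end{proof}

\begin{remark}
\begin{enumerate}
\item Assumptions \ref{hypContinuity} and \ref{hypDiff} have been used only for measures in $\cC$. The continuity and the growth of $x \mapsto D\chi(m,x)$ served only to give a meaning to the integrals.
\item In Assumption \ref{hypLip}, the bound $Kd_1(m_1,m_2)$ may be replaced by $\omega(d_1(m_1,m_2))$, where $\omega$ is non-decreasing and $\omega(r) \to 0$ as $r \downarrow 0$. The proof is unchanged, with $\omega(\Delta \theta)$ in place of $K\Delta\theta$.
\item Averaging \eqref{eqGap} over $\ell<N$ with $\theta= N^{-1/2}$ gives, in the present setting, the usual rate \cite{LJ16,NKS26}:
\begin{equation*}
\min_{\ell < N} \varepsilon_\ell \leq \frac{\chi(m^0)- \min_{\cC} \chi + K\Delta}{\sqrt{N}}.
\end{equation*}
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{BL18}
M.~Beiglb\"ock and D.~Lacker.
\newblock Denseness of adapted processes among causal couplings.
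\newblock arXiv:1805.03185, 2018.

\bibitem{Ber99}
D.~P. Bertsekas.
\newblock {\em Nonlinear Programming}.
\newblock Athena Scientific, second edition, 1999.

\bibitem{FW56}
M.~Frank and P.~Wolfe.
\newblock An algorithm for quadratic programming.
\newblock {\em Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{Kry80}
N.~V. Krylov.
\newblock {\em Controlled Diffusion Processes}.
\newblock Springer, 1980.

\bibitem{LJ16}
S.~Lacoste-Julien.
\newblock Convergence rate of Frank--Wolfe for non-convex objectives.
\newblock arXiv:1607.00345, 2016.

\bibitem{Lav26}
P.~Lavigne.
\newblock Regularized mean-field optimization problems: a conditional gradient approach in the flat geometry.
\newblock arXiv:2612.24108, 2026.

\bibitem{NKS26}
N.~Nandhan, A.~Khademi, and A.~Silveti-Falls.
\newblock Boosted stochastic Frank--Wolfe for constrained nonconvex optimization.
\newblock arXiv:2605.25255, 2026.

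\bibitem{Pfe17}
L.~Pfeiffer.
\newblock Numerical methods for mean-field type optimal control problems.
\newblock arXiv:1703.10001, 2017.

\bibitem{Pfe18}
L.~Pfeiffer.
\newblock Optimality conditions in variational form for non-linear constrained stochastic control problems.
\newblock arXiv:1802.03965, 2018.

\bibitem{Ren58}
A.~R\'enyi.
\newblock On mixing sequences of sets.
\newblock {\em Acta Mathematica Academiae Scientiarum Hungaricae}, 9:215--228, 1958.

\bibitem{Vil09}
C.~Villani.
\newblock {\em Optimal Transport: Old and New}.
\newblock Springer, 2009.

\end{thebibliography}

\end{document}
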